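# Seed Minimization with Probabilistic Coverage Guarantee in Undirected Networks: Below the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seed minimization with probabilistic coverage guarantee (SM-PCG) asks for the fewest seeds whose cascade reaches $\eta$ targets with probability at least $P$. The known guarantee has an additive error governed by the standard deviation of the cascade size. This error is $O(\sqrt n)$ on one-way bipartite graphs and can be trivial in general. We show that undirected networks allow much more. Under the independent cascade model, a randomized polynomial-time algorithm meets both thresholds exactly with $n^{o(1)}(\mathrm{OPT}+n^{1/3})$ seeds on every undirected network, with no concentration assumption. The additive term disappears for full coverage and for networks away from criticality. Greedy selection by expected coverage cannot achieve this bound, and under a standard type of complexity assumption no efficient algorithm achieves it on directed networks. The proof shows that the success probability, though not submodular, satisfies an approximate diminishing-returns inequality once a few seeds have been placed.

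## 1 Introduction

A campaign that must pass a tipping point is judged by its chance of passing it. Zhang, Chen, Sun, Wang and Zhang [19] formalized this as SM-PCG. Given a network, a target set $U$, a threshold $\eta$ and a probability $P$, one must find a smallest seed set that activates at least $\eta$ targets with probability at least $P$.

The success probability is not submodular, so they select seeds by expected coverage instead. When $\eta$ is a constant fraction of $n$, their algorithm uses $(\ln n+O(1))\mathrm{OPT}$ seeds plus an additive term proportional to the standard deviations of two particular cascades. They bound this term by $O(\sqrt n)$ on one-way bipartite graphs, and they ask for broader classes of graphs on which it is small.

Concentration alone cannot go below $\sqrt n$, since even independent activations fluctuate that much. A campaign for which a few seeds suffice is then charged $\sqrt n$ seeds. To do better, an algorithm must optimize the success probability itself.

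We show how to do this on all undirected networks. Our algorithm returns a feasible set of size

$$e^{O(\log^{5/6}n)}\Big(\mathrm{OPT}+\min\{\kappa,\ |U|-\eta\}\Big).$$

The parameter $\kappa$ measures how close the network is to criticality. It is always at most $\lceil n^{1/3}\rceil$. It is polylogarithmic if, with high probability, every component of the live-edge graph has either polylogarithmic or linear size.

The obstacle is that seeds can be complements. In some outcome several groups of users may be missed together, so that only seeding all of them helps. Directed networks can use such outcomes to encode Densest $k$-Subgraph.

In an undirected network, we prove that a heavy group that is rarely missed has substantial contact with the active set when it is missed. Opening one edge at this contact gives an outcome that needs one seed fewer, and the new outcomes have comparable total probability. Repeating this step leads to outcomes in which a single seed is decisive, and greedy selection can detect those.

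To summarize, we give (a) an approximate diminishing-returns inequality for the success probability on every undirected network; (b) the algorithm above, which relaxes neither $\eta$ nor $P$; and (c) lower bounds showing that both a new algorithm and undirectedness are needed. Our multiplicative factor is subpolynomial but larger than the $\ln n$ of [19]. We do not prove that the exponent $1/3$ is optimal.

### 1.1 Related Work

Kempe, Kleinberg and Tardos [11] proved that expected coverage is submodular. Goyal et al. [9] used this for seed minimization with an expected-coverage requirement. Wilder and Vorobeychik [18] gave bicriteria guarantees for the probability of crossing a threshold, which compare against solutions that cross it by a margin. Sadeh, Cohen and Kaplan [16] bounded the variance of cascades of limited depth. Shan et al. [17] studied thresholds on individual activation probabilities. We know of no improvement on [19] for SM-PCG with both thresholds met exactly.

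Khanna and Lucier [12] showed that undirected networks allow a better ratio than $1-1/e$ for maximizing expected coverage. Gladkov and Zimin [8] and Gladkov [7] proved that three vertices in bond percolation cannot be, almost exclusively, either all connected or all separated, unless one of the two cases is itself unlikely. Our inequality is in that spirit. It handles many clusters, an exact weight threshold, and events of polynomially small probability. Its form resembles the submodularity ratio of Das and Kempe [5].

Several tools are adapted from percolation theory. We use the conditional correlation inequality of van den Berg, Häggström and Kahn [4]. Lemma 2 is a weighted version of the comparison of cluster explorations of Aizenman, Kesten and Newman [2]; see also Hutchcroft [10]. Lemma 4 combines Menshikov's decomposition at pivotal edges [15] with Khas'minskii's argument for exponential tails. Lemmas 5 and 6 draw on the ghost-field method of Aizenman and Barsky [1].

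Section 2 defines the problem and gives the lower bounds. Section 3 collects the probabilistic tools, and Section 4 proves the structural results. Section 5 presents the algorithm, and Section 6 lists open questions.

## 2 Model and Problem

Let $G=(V,E)$ have $n$ nodes and edge probabilities $p_e$. The network is *undirected* if each edge has the same probability in both directions. The independent cascade model is then equivalent to bond percolation. Each edge is open independently with probability $p_e$, and the active nodes are those in open components, called *clusters*, that contain a seed.

The *weight* of a node set $X$ is $w(X)=|X\cap U|$. Let $f(S)$ be the probability that the active set of the seed set $S$ has weight at least $\eta$.

**Definition 1 (SM-PCG).** Given $G$, $U$, $1\le\eta\le|U|$ and $P$, find a smallest $S$ with $f(S)\ge P$. We write $S^*$ for an optimal set and $\mathrm{OPT}=|S^*|$. We assume $1/n\le P\le1-1/n$.

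**Definition 2.** The parameter $\kappa$ is the least positive integer $K$ such that, with probability at least $1-n^{-60}$, no cluster has size strictly between $K^2$ and $n/K$.

This interval is empty for $K\ge n^{1/3}$, so $\kappa\le\lceil n^{1/3}\rceil$. The next two propositions show where the $\sqrt n$ barrier is real.

**Proposition 1.** There are undirected instances with $\mathrm{OPT}\le2$ on which greedy selection by expected coverage uses $\Omega(\sqrt n)$ seeds.

*Proof.* For a large even $M$, take $M$ stars with $M/2$ nodes each and edges of probability one. Join each center to a hub with probability $1-1/M$, and add $M^2$ isolated nodes. Set $U=V$, $\eta=1+M^2/2$ and $P=(1-1/M)^{M-1}$. The hub together with one center is feasible.

Greedy takes the hub first. After that, a star node has marginal gain $1/2$ and an isolated node has gain $1$. The success probability therefore stays at $(1-1/M)^M<P$ until $M/2$ isolated nodes have been taken. ∎

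The *Almost Exponential Time Hypothesis* [14] states that, for every $\gamma>0$, 3SAT on $N$ variables cannot be solved in time $O(2^{N^{1-\gamma}})$. We use its version for randomized algorithms.

**Proposition 2.** Assume this hypothesis and fix $\varepsilon\in(0,1/2)$. On directed networks, no randomized polynomial-time algorithm finds a feasible set of size at most $L\cdot(\mathrm{OPT}+n^{1/2-\varepsilon})$, where $L=2^{(\log n)^{1-\varepsilon}}$. This holds both for $\eta=|U|$ and for $\eta=|U|/2$.

*Proof.* By [14, Theorem 1], whose reduction is deterministic, it is hard to distinguish two cases for an $N$-vertex graph $H$. In the first, $H$ has a $k$-clique. In the second, every $k$-vertex subgraph has density at most $\theta=2^{-(\log N)^{1-\varepsilon/2}}$. We may assume that $H$ has $M>\binom k2$ edges.

Let $b=N^C$ for a large constant $C$, and put $c=bN^2$ and $\rho=1/(cM)$. Build the following network.

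- There is a source, and there are $b$ *copies* of each vertex of $H$.
- Each edge of $H$ has $c$ *gates*. Each gate receives an arc of probability $1-\rho$ from the source.
- For each gate and each copy of either endpoint of its edge, there are $N^2$ leaves. They receive probability-one arcs from that gate and that copy.

The targets are the leaves, optionally together with equally many isolated nodes. Let $\eta$ be the number of leaves and $P=(1-\rho)^{c(M-\binom k2)}$. Since $n=O(b^2N^6)$, we have $n^{1/2-\varepsilon}\le b$ when $C$ is large.

In the first case, the source and all copies of the clique form a feasible set. The algorithm then returns at most $3Lkb\le bN^2/4$ seeds.

In the second case, consider any set of at most $3Lkb$ seeds. Call a vertex *bought* if at least half of its copies are seeds. At most $6Lk$ vertices are bought, and they span at most $\theta(6Lk)^2\le\frac12\binom k2$ edges. So more than $c(M-\binom k2)$ unseeded gates have an endpoint that is not bought. If any such gate stays inactive, at least $bN^2/2$ leaves receive no activation, and direct seeding cannot make up this loss. The success probability is thus below $P$. ∎

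## 3 Useful Results and Tools

From now on $G$ is undirected, every $p_e$ is less than one, and $n$ is sufficiently large. Put

$$\ell=\lceil100\ln n\rceil,\qquad a=\ell^{5/6},\qquad \alpha=e^{-a}.$$

Fix a nonempty seed set $S$ and merge it into one node $o$, keeping its weight. Let $C_v$ be the cluster of $v$, and let $A=C_o$ be the active set. All other clusters are *inactive*.

**Fact 1** ([4, Theorem 1.3]). For any node set $X$, conditionally on $A\cap X=\emptyset$, an increasing function of $A$ and a decreasing function of $A$ have nonpositive covariance.

**Explorations.** Give each edge $e$ an interval of length $-\ln(1-p_e)$ carrying a unit-rate Poisson process. The edge is open when its interval contains a *point*.

The *exploration from* $v$ starts with the discovered set $\{v\}$. It scans, at unit speed and in a fixed order, the intervals of edges with exactly one discovered endpoint. At time $s$, let $z_s$ be the undiscovered endpoint of the current edge. When the scan meets a point, $z_s$ is discovered and the scan moves to another edge. The exploration ends at a time $\tau$ when it has found $C_v$ and scanned its whole boundary.

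The number $N_s$ of points met is a unit-rate Poisson process stopped at $\tau$. At most $n$ points are met, so every event $\mathcal B$ satisfies

$$\mathbb E[\tau;\mathcal B]\le3n\Pr(\mathcal B)+e^{-\Omega(n)}.\tag{1}$$

Integrals in time run over $[0,\tau]$, and $\mathbb E_s$ denotes expectation given the exploration so far. For a function $F$ of the open edges, $\nabla_sF$ is the change in $F$ caused by adding a point at the position being scanned.

**Fact 2** (standard Poisson calculus; see [3, 13]).

(a) The martingale $F_s=\mathbb E_sF$ satisfies $dF_s=\Delta_sF\,(dN_s-ds)$, where $\Delta_sF=\mathbb E_{s-}\nabla_sF$.

(b) (Mecke formula.) If $\omega$ is the set of points and $h\ge0$, then $\mathbb E\sum_{e\in\omega}h(e,\omega\setminus e)=\mathbb E\int h(e,\omega)\,de$. The same holds for ordered tuples of distinct points. In particular, for bounded predictable $\rho$,
$$\mathbb E\Big[F\int\rho\,(dN-ds)\Big]=\mathbb E\int\rho_s\nabla_sF\,ds .$$

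(c) For predictable $\rho$ bounded above, $\exp\big(\int_0^t\rho\,dN-\int_0^t(e^\rho-1)\,ds\big)$ is a supermartingale starting at $1$.

We often condition on the union $B$ of the clusters of a fixed node set, with $v\notin B$. No point then joins $B$ to its complement, and the points outside $B$ are still Poisson. Thus (b) and (c) hold conditionally for integrals restricted to $\{z_s\notin B\}$.

**Lemma 1.** Let $Y_s\ge0$ satisfy $dY_s=\rho_sY_{s-}(dN_s-ds)$. Except with probability $e^{-\ell}$, we have $Y_t\le e^{3\sqrt\ell}\,Y_0$ for every $t$ such that $\rho\le\ell^{-1/2}$ on $[0,t]$ and $\int_0^t\rho^2ds\le2$.

*Proof.* We have $Y_t\le Y_0e^{M_t}$, where $M_t=\int_0^t\rho\,(dN-ds)$. Apply Fact 2(c) to $\sqrt\ell\rho$, stopped when it exceeds $1$, and use $e^y-1-y\le y^2$ for $y\le1$. If $M_t\ge3\sqrt\ell$ at a time $t$ as in the statement, the supermartingale is at least $e^{3\ell-2\ell}$. The maximal inequality gives the claim. ∎

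**Lemma 2.** Explore from any node $v$, and let $\rho\in[0,1]$ be predictable. Let $B$ be the union of the clusters of a fixed node set. Put $W=\int\rho\,\mathbf 1\{z_s\in B\}\,ds$ and $Q=\int\rho^2(ds+dN)$. Then for every $\theta>0$,
$$\mathbb E\big[e^{\theta W/2-\theta^2Q/4};\ v\notin B\big]\le1 .$$

*Proof.* Fact 2(c), applied to $-\theta\rho$, shows that
$$Y_1=\exp\Big(-\theta\int\rho\,(dN-ds)-\tfrac{\theta^2}2\int\rho^2ds\Big)$$
has mean at most $1$. Applied conditionally on $B$ to $\ln(1+\theta\rho)$, it shows that
$$Y_2=\mathbf 1\{v\notin B\}\exp\Big(\theta\int_{z_s\notin B}\rho\,(dN-ds)-\tfrac{\theta^2}2\int\rho^2dN\Big)$$
also has mean at most $1$. When $v\notin B$, no point leads into $B$, so $Y_1Y_2=e^{\theta W-\theta^2Q/2}$. Now use Cauchy–Schwarz. ∎

**Exposure and contact.** Explore from $v\ne o$ and let $D=\{v\notin A\}$. Define the *exposure*
$$r_s=\Pr\nolimits_{s-}(z_s\in A\mid D),$$
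with $r_s=0$ once $o$ has been discovered. Put $I_v=\int r^2ds$ and $J_v=\int r^2dN$.

On $D$, a point added at time $s$ destroys $D$ if $z_s\in A$, and otherwise leaves $A$ unchanged. So $q_s=\Pr_s(D)$ satisfies $dq_s=-r_sq_{s-}(dN_s-ds)$. More generally, let $b\ge0$ be a decreasing function of $A$. By Fact 1, the martingale $d_s=\mathbb E_s[b(A);D]$ has jumps

$$-r_sd_{s-}\le\Delta_sd\le0.\tag{2}$$

**Lemma 3.** On $D$ we have $\int r\,ds\ge\int r\,dN+J_v/2$. Moreover, $\Pr(D,\ I_v+J_v>16\ell)\le e^{-\ell}$.

*Proof.* On $D$ we have $q_\tau=1\ge q_0$, so $\int r\,ds\ge-\int\ln(1-r)\,dN$. This gives the first claim.

Apply Fact 2(c) with $e^\rho=\sqrt{1-r}$ and with $e^\rho=1-r/2$. By the inequality just obtained, on $D$ the logarithms of the two supermartingales at time $\tau$ are at least
$$\int\big(1-\sqrt{1-r}-\tfrac r2\big)ds\ge\tfrac18I_v\qquad\text{and}\qquad\int\big(\ln(1-\tfrac r2)-\tfrac12\ln(1-r)\big)dN\ge\tfrac18J_v .$$
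Cauchy–Schwarz gives $\mathbb E[e^{(I_v+J_v)/16};D]\le1$. ∎

Let $\bar r$ equal $r$ until $\int r^2(ds+dN)$ exceeds $16\ell$, and $0$ afterwards. Then $\int\bar r^2(ds+dN)\le17\ell$ always. The *contact* of $v$ with a set $B$ is
$$W_v(B)=\int\bar r_s\,\mathbf 1\{z_s\in B\}\,ds .$$
If $B$ is the union of the clusters of a fixed node set, Lemma 2 with $\theta=t/(17\ell)$ gives

$$\Pr\big(v\notin B,\ W_v(B)\ge t\big)\le e^{-t^2/(68\ell)}.\tag{3}$$

Write $\bar r^v(e)$ for the value of $\bar r$ when the exploration from $v$ reaches position $e$. It does not depend on whether there is a point at $e$.

**Lemma 4.** For nodes $v\ne o$ and $y$, let $\Sigma_{v,y}$ be the sum of $\bar r^v(e)$ over the points $e$ whose deletion disconnects $v$ from $y$. It is $0$ if the two nodes are not connected. Then $\Pr(\Sigma_{v,y}>80\ell^2)\le n^{-90}$.

*Proof.* Fix $h>0$ and let $p(h)=\Pr(\Sigma_{v,y}\ge h)$. Call a set $C$ with $v\in C$ and $y\notin C$ a *stem* if the following hold.

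- The set $C$ is connected by open edges.
- Exactly one point $e$ lies on the edges leaving $C$. Let $z$ be its outer endpoint.
- Taking the points that separate $v$ from $z$ in order from $v$, the partial sums of $\bar r^v$ first reach $h$ at $e$.

Being a stem depends only on the points on edges touching $C$, and a configuration has at most $n$ stems. The event $\{\Sigma_{v,y}\ge h\}$ is the disjoint union, over $C$, of the events that $C$ is a stem and $z$ is connected to $y$ in $G-C$.

Condition on the points on edges touching a stem $C$. Let $H$ indicate the connection from $z$ to $y$ in $G-C$. Let $M=\int\bar r\,(dN-ds)$, restricted to edges not touching $C$. By Fact 2(b), $\mathbb E[HM]$ equals the expectation of $H$ times the part of $\Sigma_{v,y}$ beyond $e$. By Fact 2(c), $\mathbb Ee^M\le e^{17\ell}$. Hence $\mathbb E[HM]\le18\ell\,\mathbb EH+e^{-\ell}$.

Summing over stems and using Markov's inequality gives
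$$p(h+36\ell+1)\le\tfrac12p(h)+ne^{-\ell}.$$
Iterate this $2\ell$ times, starting from $h=1$. ∎

## 4 Influence Coverage Analysis

For an integer *scale* $x\ge1$, define
$$\phi_x(C)=\min\{1,w(C)/x\},\qquad\beta(S,x)=\max_v\mathbb E[\phi_x(C_v);\ v\notin A].$$
The quantity $\beta(S,x)$ can only decrease as $S$ or $x$ grows. A cluster is *heavy* if its weight is at least $x$. For a node set $T$, a *$T$-cluster* is an inactive cluster that meets $T$. Let $\Psi_T$ be the sum of $\phi_x(C)$ over all $T$-clusters.

Fix an integer $K$ with $\ell\le K\le n$. The pair $(S,x)$ is *quiet* if $\beta(S,x)\le\alpha/K$. It is *regular* if it is quiet and at least one of the following holds:

(i) $x\le K$;

(ii) except with probability $n^{-50}$, every inactive cluster has at most $K^2$ nodes.

Put
$$i_0=\lceil2\ell/a\rceil,\qquad j_0=\lceil(24i_0\ell/a)^2\rceil,\qquad\nu=2j_0=O(\ell^{2/3}).$$
Let $\sigma=x\nu$ if $x>1$, and $\sigma=0$ if $x=1$. The *deficit* is $\delta=\eta-w(A)$.

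**Theorem 1.** If $(S,x)$ is regular and $|T|\le K$, then
$$f(S\cup T)-f(S)\le e^a\Big(\sum_{t\in T}\big(f(S\cup\{t\})-f(S)\big)+\Pr(0<\delta\le2\sigma)\Big)+n^{-30}.$$

In words, any gain that $T$ offers is visible either through single seeds or through near misses. We need three lemmas.

First we bound the jumps of the martingale $g_s=\mathbb E_s[\phi_x(C_v);D]$ in the exploration from $v$. Let $b_z(A)$ be the expectation of $\phi_x(C_z)$ for percolation on $G-A$, with $b_z(A)=0$ if $z\in A$. This is a decreasing function of $A$. The martingale $d^z_s=\mathbb E_s[b_z(A);D]$ starts at a value of at most $\beta(S,x)$. We claim that

$$-r_sg_{s-}\le\Delta_sg\le d^{z_s}_{s-}.\tag{4}$$

A new point causes a loss only if $z_s\in A$. On $D$, the conditional mean of $\phi_x(C_v)$ given $A$ decreases in $A$, so Fact 1 gives the lower bound. A new point causes a gain only if $z_s\notin A\cup C_v$, and the gain is at most $\phi_x(C_{z_s})$. Given $A$ and $C_v$, that cluster comes from percolation on $G-A-C_v$. This gives the upper bound.

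**Lemma 5 (few clusters).** If $(S,x)$ is quiet and $|T|\le K$, then $\Pr(\Psi_T>\nu)\le n^{-90}$.

*Proof.* Mark each inactive cluster $C$ independently with probability $\phi_x(C)$. If $\Psi_T>\nu$, Chebyshev's inequality shows that at least $j_0$ of the $T$-clusters are marked with conditional probability at least $1/2$. So it suffices to bound the probability of having $j_0$ marked $T$-clusters.

We discard two events of total probability at most $(n+1)e^{-\ell}$. By Lemma 3, we may assume that $\bar r=r$ for every inactive root. By (3) and a union bound over $n^{j_0}$ choices, we may also assume the following. Whenever $j_0$ nodes lie in distinct clusters, each has contact at most $12\ell\sqrt{j_0}$ with the union of the other $j_0-1$ clusters.

Choose one node of $T$ in each of $j_0$ marked $T$-clusters, and take a random subset of $i_0$ of these nodes. The expected sum of $W_t(C_{t'})$ over its ordered pairs is at most
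$$(i_0/j_0)^2\,j_0\cdot12\ell\sqrt{j_0}\le i_0a/2 .$$
So some $i_0$-tuple has total mutual contact at most $i_0a/2$.

Now fix a tuple $t_1,\dots,t_{i_0}$ and reveal its clusters in order. Let $B$ be the union of the clusters before that of $t_h$, and suppose that $o,t_h\notin B$. Given $B$, the process
$$g_s\exp\Big(-\int_0^sr_u\mathbf 1\{z_u\in B\}\,du\Big)$$
in the exploration from $t_h$ is a supermartingale. Indeed, $g$ is a martingale while $z_s\notin B$. While $z_s\in B$ it has no jumps, and its drift is at most $r_sg_s$ by (4).

This process starts at a value of at most $\alpha/K$. Multiplying over $h$, the fixed tuple has the properties above with probability at most $(e^{a/2}\alpha/K)^{i_0}$. Summing over at most $K^{i_0}$ tuples gives $e^{-ai_0/2}\le e^{-\ell}$. ∎

When $\Psi_T\le\nu$, there are at most $\nu$ heavy $T$-clusters, and the other $T$-clusters have total weight at most $\sigma$.

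**Lemma 6 (heavy clusters are exposed).** Let $(S,x)$ be regular. Except with probability $2n^{-50}$, every $v\in U$ in a heavy inactive cluster has $I_v\ge1$.

*Proof.* Suppose that $v\in U$, that $C_v$ is heavy and inactive, and that $I_v<1$.

In case (i), $q_0\le x\beta(S,x)\le\alpha$ and $q_\tau=1$. Since $e^{3\sqrt\ell}\alpha<1$, Lemma 1 shows that this has probability at most $e^{-\ell}$.

In case (ii), we may assume $|C_v|\le K^2$. A Poisson tail bound then gives $\tau\le4K^2$, except with probability $e^{-K^2}$. By (2) and Lemma 1, except with probability $ne^{-\ell}$ we have
$$d^z_s\le e^{3\sqrt\ell}\alpha/K\qquad\text{for all }z\text{ and }s.$$
Put $\gamma=2\alpha e^{3\sqrt\ell}$. By (4), the relative jumps $\rho_s$ of the martingale $g_s+\gamma$ lie in $[-r_s,\,1/(2K)]$. Thus $\int\rho^2ds\le I_v+\tau/(4K^2)\le2$. By Lemma 1, except with probability $e^{-\ell}$,
$$g_\tau\le e^{3\sqrt\ell}(\alpha/K+\gamma)\le3\alpha e^{6\sqrt\ell}<1 .$$
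This contradicts $g_\tau=\phi_x(C_v)=1$. A union bound over $v$ finishes both cases. ∎

We will transform configurations by adding one point. The next lemma bounds how many configurations are sent to the same one.

Fix a node $y$, possibly $o$. Call a point $e$ *$y$-critical* if deleting it splits $C_y$ and the part $C(e)$ not containing $y$ is then a heavy $T$-cluster. Its *load* is
$$\frac1{w(C(e))}\sum_{v\in C(e)\cap U}\bar r^v(e).$$
Let $\Gamma_y$ be the total load of all $y$-critical points. We always have $\Gamma_y\le n$.

**Lemma 7 (bounded load).** If $(S,x)$ is quiet and $|T|\le K$, then for each $y$ we have $\Gamma_y=O(\ell^4)$, except with probability $n^{-80}$.

*Proof.* Let $\mathcal B$ be the event that $\Psi_T\le\nu$ and $\Sigma_{v,y}\le80\ell^2$ for all $v$. By Lemmas 4 and 5, it fails with probability at most $2n^{-89}$.

Split the critical points into $O(\ell)$ classes according to $2^i\le w(C(e))<2^{i+1}$. Let $\Gamma$ be the total load of one class. The sets $C(e)$ are nested or disjoint, so we can group the points of the class by the maximal set $C^*$ containing $C(e)$. On $\mathcal B$, each group has load at most
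$$2^{-i}\sum_{v\in C^*\cap U}\Sigma_{v,y}\le160\ell^2 .$$
Let $\Pi$ be the sum of the products of loads over ordered $\ell$-tuples of critical points with disjoint sets $C(e)$. Choosing the points from distinct groups shows that $\Pi\ge(\Gamma-160\ell^3)_+^\ell$ on $\mathcal B$.

Now delete all points of such a tuple. Each $C(e)$ becomes a heavy $T$-cluster, and the outer endpoint of $e$ stays connected to $y$. For $v\in C(e)$, the value $\bar r^v(e)$ does not change, since it depends only on edges touching $C(e)$. If $\mathcal B$ held before the deletion, then afterwards there are at most $\nu+\ell\le2\ell$ heavy $T$-clusters other than $C_y$.

For one such cluster, integrating the load over all possible positions of $e$ gives the average of $W_v(C_y)$ over its targets $v$. The Mecke formula and (3) therefore give
$$\mathbb E[\Pi;\mathcal B]\le(2\ell)^\ell\sum_v\mathbb E\big[W_v(C_y)^\ell;\ v\notin C_y\big]\le(2\ell)^\ell\,n\,(6\ell)^\ell .$$
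By Markov's inequality, the probability that $\mathcal B$ holds and $\Gamma>160\ell^3+33\ell^2$ is at most $ne^{-\ell}$. Sum over the classes. ∎

*Proof of Theorem 1.* Define the events

- $\mathcal N$: $0<\delta\le2\sigma$;
- $\mathcal G$: $\delta>0$, and some $T$-cluster has weight at least $\delta$;
- $\mathcal E_j$: $\delta>0$, and some set of at most $j$ of the $T$-clusters has total weight at least $\delta-\sigma$.

On $\mathcal G$ a single node of $T$ turns failure into success. Hence $\Pr(\mathcal G)\le\sum_{t\in T}(f(S\cup\{t\})-f(S))$. Also $\mathcal E_0\subseteq\mathcal N$, and Lemma 5 gives $f(S\cup T)-f(S)\le\Pr(\mathcal E_\nu)+n^{-90}$.

We show that for $1\le j\le\nu$,

$$\Pr(\mathcal E_j)\le\Pr(\mathcal N)+\ell^6\big(\Pr(\mathcal E_{j-1})+\Pr(\mathcal G)\big)+n^{-40}.\tag{5}$$

Since $\ell^{O(\nu)}\le e^a$, iterating (5) proves the theorem.

**Step 1: a nearly increasing function.** For $v\in U$, let $H_v$ indicate that all of the following hold.

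- We have $\delta>2\sigma$.
- The cluster $C_v$ is a $T$-cluster of weight at least $\delta/(2\nu)$.
- The union of $C_v$ with at most $j-1$ other $T$-clusters has weight at least $\delta-\sigma$.

Given $A$, the function $H_v$ is increasing in the points outside $A$. If $H_v=1$, then $C_v$ is heavy. Put
$$h_v=\frac{H_v}{\delta}\,\min\Big\{1,\Big(2-\frac{w(C_v)}\delta\Big)_+\Big\},$$
with $h_v=0$ when $H_v=0$. If $h_v>0$, then $w(C_v)<2\delta$, and so $h_v\le2/w(C_v)$.

On $\mathcal E_j\setminus(\mathcal N\cup\mathcal G)$, the heaviest of the witnessing clusters has weight in $[\delta/(2\nu),\delta)$. Summing over its targets gives $\sum_vh_v\ge1/(2\nu)$. By Lemma 6,

$$\Pr(\mathcal E_j)\le\Pr(\mathcal N)+\Pr(\mathcal G)+2\nu\sum_{v\in U}\mathbb E[h_vI_v]+n^{-45}.\tag{6}$$

**Step 2: from exposure to contact.** In the exploration from $v$, put
$$X_v=\int r\,\mathbf 1\{z_s\in A\}\,ds,\qquad\Lambda_v=\int r\,(\nabla_sh_v)_-\,\mathbf 1\{v,z_s\notin A\}\,ds,$$
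where $(\cdot)_-$ denotes the negative part. Fact 2(b), applied conditionally on $A$, gives for $\rho\in\{r,r^2\}$

$$\mathbb E\Big[h_v\int_{z_s\notin A}\rho\,(dN-ds)\Big]\ge-\mathbb E\Lambda_v.\tag{7}$$

By Lemma 3, on $D$ we have $X_v\ge J_v/2+\int_{z_s\notin A}r\,(dN-ds)$. So (7) with $\rho=r$ gives
$$\mathbb E[h_vJ_v]\le2\mathbb E[h_vX_v]+2\mathbb E\Lambda_v .$$
Also $I_v\le X_v+\int_{z_s\notin A}r^2ds$. So (7) with $\rho=r^2$ gives
$$\mathbb E[h_vI_v]\le\mathbb E[h_vX_v]+\mathbb E[h_vJ_v]+\mathbb E\Lambda_v\le3\mathbb E[h_vX_v]+3\mathbb E\Lambda_v.\tag{8}$$

By Lemma 3 and (1), we may now replace $r$ by $\bar r$ on the right, so that $X_v$ becomes $W_v(A)$. This replacement and the exceptional events in Step 3 cost at most $n^{-70}$ in total after summing over $v$.

**Step 3: adding one point.** The right side of (8) has three kinds of terms.

*Contact with $A$ when $w(C_v)<\delta$.* Adding a point between $C_v$ and $A$ activates exactly $C_v$. The deficit drops by $w(C_v)$ and stays positive, so the new configuration is in $\mathcal E_{j-1}$. The new point is $o$-critical. By the Mecke formula, the bound $h_v\le2/w(C_v)$ and Lemma 7, these terms sum to at most
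$$2\mathbb E[\Gamma_o;\mathcal E_{j-1}]=O(\ell^4)\Pr(\mathcal E_{j-1}).$$

*Contact with $A$ when $w(C_v)\ge\delta$.* The configuration is already in $\mathcal G$. Outside exceptional events, $\sum_vh_v\le2\nu$ by Lemma 5, and $W_v(A)\le9\ell$ by (3). These terms sum to $O(\nu\ell)\Pr(\mathcal G)$.

*The terms $\Lambda_v$.* Since $H_v$ is increasing, a new point can lower $h_v$ only by merging $C_v$ with another inactive cluster $C'$. The union $C''$ must have weight above $\delta$, so the new configuration is in $\mathcal G$. Because $w(C_v)<2\delta$, the loss is at most
$$\frac1\delta\min\Big\{1,\frac{w(C')}\delta\Big\}\le\frac{6\,w(C')}{w(C_v)\,w(C'')}.$$
The new point is $y$-critical for each of the $w(C')$ targets $y\in C'$. By the Mecke formula, these terms sum to at most
$$6\,\mathbb E\Big[\sum_{C''}\frac1{w(C'')}\sum_{y\in C''\cap U}\Gamma_y;\ \mathcal G\Big],$$
where $C''$ ranges over the heavy $T$-clusters. By Lemmas 5 and 7, this is $O(\nu\ell^4)\Pr(\mathcal G)$.

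Substituting the three bounds into (8) and (6) proves (5), since $\nu^2\ell^4=o(\ell^6)$. ∎

It remains to deal with near misses. The next lemma shows that a large supply of additional coverage is still available after conditioning on a rare event.

**Lemma 8 (supply).** Let $(S,x)$ be quiet. Let $Z$ have at most $\lceil K\alpha^{-3}\rceil$ nodes and satisfy $\mathbb E\Psi_Z\ge\alpha^{-2}/4$. If an event $\mathcal A$ is determined by $A$ and $\Pr(\mathcal A)\ge n^{-30}$, then
$$\Pr(\Psi_Z\ge2\nu\mid\mathcal A)\ge\alpha^2 .$$

*Proof.* Split $Z$ into parts of size at most $K$. By Lemma 5, we have $\Psi_Z\le\Psi^*:=2\nu\alpha^{-3}$, except with probability $n^{-89}$. Mark each $Z$-cluster $C$ independently with probability $\phi_x(C)$, and let $B$ be the union of the marked clusters. By a Chernoff bound, at most $j:=\lceil2\Psi^*\rceil$ clusters are marked, except with probability $n^{-88}$.

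Explore from $o$ and put $F=\mathbf 1_{\mathcal A}$, so that $F_0=\Pr(\mathcal A)$. A new point lowers $\Psi_Z$ by $\phi_x(C_{z_s})$ if $C_{z_s}$ is a $Z$-cluster, and otherwise does not change it. By Fact 2(a) and (b),

$$-\mathrm{Cov}(F,\Psi_Z)\le\mathbb E\int(\Delta_sF)_+\,\mathbf 1\{z_s\in B\}\,ds.\tag{9}$$

Let phase $i$ run from the first time $F_s\ge2^iF_0$ to the first time $F_s\ge y:=2^{i+1}F_0$, or to $\tau$ if that comes earlier. There are $O(\ell)$ phases, and phase $i$ starts with probability at most $2^{-i}$.

A jump larger than $y$ ends the phase. By optional stopping, the times in the phase with $\Delta_sF>y$ contribute at most $F_0$ to (9).

At the other times of the phase put $\rho=(\Delta_sF)_+/y$, and put $\rho=0$ elsewhere. Define $W$ and $Q$ as in Lemma 2. Let $\chi(t)=t^2$ on $[0,2y]$, extended linearly with slope $4y$. This function is convex and satisfies $\chi(t)\le4yt$. The compensator of $\chi(F_s)$ gives $y^2\,\mathbb E\int\rho^2ds\le4yF_0$, and hence $\mathbb EQ\le4\cdot2^{-i}$.

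Apply Lemma 2 with $\theta=\sqrt{j\ell}$, and take a union bound over all sets of at most $j$ nodes. Outside the exceptional events and a further event of probability $e^{-\ell}$, we get $W\le\theta(Q/2+4)$. Also $W=0$ unless the phase starts. Using (1) for the exceptional events, these times contribute at most $12\theta F_0+n^{-80}$ to (9).

Summing over phases and dividing by $F_0$ gives
$$\mathbb E[\Psi_Z\mid\mathcal A]\ge\mathbb E\Psi_Z-O(\ell\sqrt{j\ell})\ge\alpha^{-2}/8,$$
because $\sqrt j=O(\sqrt\nu\,\alpha^{-3/2})$. Given $\mathcal A$, we still have $\Psi_Z\le\Psi^*$ except with probability $n^{-59}$, and $\Psi_Z\le n$ always. So $\Psi_Z\ge2\nu$ has conditional probability at least $\alpha/(32\nu)\ge\alpha^2$. ∎

## 5 Approximation Algorithm

The algorithm interleaves three selection rules. Random seeds remove large inactive clusters. Greedy steps for $\phi_x$ either make scale $x$ quiet or build a supply at that scale. Greedy steps for $f$ collect the gains visible through single seeds. The algorithm does not need to know OPT or $\kappa$.

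**Algorithm 1.**

1. Replace each $p_e$ by $\min\{p_e,\,1-n^{-200}\}$, and set $S=\emptyset$.
2. Repeat for at most $n^2$ rounds:
   - (a) Add a uniformly random node to $S$.
   - (b) For each power of two $x$ with $1\le x\le2n^3$, add a node $v$ maximizing the estimate of $\mathbb E[\phi_x(C_v);\,v\notin A]$.
   - (c) Add a node $v$ maximizing the estimate of $f(S\cup\{v\})$.
   - (d) If the estimate of $f(S)$ is at least $P+n^{-20}$, return $S$.
3. Return $V$.

Each estimate refers to the current set $S$ and uses fresh simulations. By Hoeffding's inequality, polynomially many simulations make all estimates accurate to within $n^{-20}$, with probability at least $1-n^{-2}$.

**Theorem 2.** On every undirected network, Algorithm 1 runs in polynomial time. With probability at least $1-1/n$, it returns a set $S$ with $f(S)\ge P$ and
$$|S|\le e^{O(\log^{5/6}n)}\Big(\mathrm{OPT}+\min\{\kappa,\ |U|-\eta\}\Big).$$

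*Proof.* The size bound is trivial for bounded $n$, so let $n$ be large. Assume that all estimates are accurate. Step 1 never increases $f$, and it changes every probability by at most $n^{-198}$. So the output is feasible, and from now on $f$ refers to the modified network, where $f(S^*)\ge P-n^{-198}$. Put
$$K=\max\big\{\ell,\ \mathrm{OPT},\ \min\{\kappa,|U|-\eta\}\big\},\qquad m=\lceil K\alpha^{-3}\rceil .$$
We bound the number of rounds before the algorithm stops.

**Stable blocks.** After the first $K\ell$ rounds, divide the run into blocks of $2m$ rounds. Let $x(S)$ be the least power of two for which $(S,x)$ is quiet. It is at most $2n^3$ and never increases. Call a block *stable* if $x(S)$ has the same value $x$ at its start and its end. Only $O(\ell)$ blocks are not stable.

Consider a stable block with $x>1$. Let $Z$ consist of the nodes chosen for scale $x/2$ in its second half. Each of these $m$ choices had expected $\phi_{x/2}$-gain at least $\alpha/K-2n^{-20}$. The gains come from distinct clusters, and $\phi_{x/2}\le2\phi_x$. So, for every seed set $S'$ held during the first half,

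$$\mathbb E\Psi_Z\ge\alpha^{-2}/3,\tag{10}$$

where $\Psi_Z$ is taken with respect to $S'$ and scale $x$.

**Regularity.** We claim that $(S',x)$ is regular in every stable block.

Suppose first that $K\ge\kappa$. The first $K\ell$ random seeds miss a given cluster of size at least $n/K$ with probability at most $e^{-\ell}$. By Definition 2 and Markov's inequality, with probability at least $1-n^{-30}$ over these seeds, condition (ii) holds from then on.

Otherwise $K\ge|U|-\eta$. If $x=1$, condition (i) holds. If $x>1$, consider the quiet pair $(S'\cup S^*,x)$. Adding $S^*$ lowers the left side of (10) by at most $K\beta(S',x)\le\alpha$. So Lemma 8 applies to this pair, with $\mathcal A$ the event of success. Some successful outcome therefore leaves inactive weight at least $2x\nu$. Hence $x\le|U|-\eta\le K$, which is condition (i).

**Progress.** Suppose that a stable block starts with $\varepsilon:=f(S^*)-f(S)\ge n^{-10}$. We claim that it raises $f$ by at least $\alpha^4\varepsilon$.

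Assume not. Then every set $S'$ held during the first half has $f(S'\cup S^*)-f(S')\ge\varepsilon/2$. By Theorem 1 with $T=S^*$, each such set satisfies one of the following:
$$\Pr(0<\delta\le2\sigma)\ge\frac{\alpha\varepsilon}6,\qquad\text{or}\qquad\max_v\,f(S'\cup\{v\})-f(S')\ge\frac{\alpha\varepsilon}{6K}.$$

Suppose that the first alternative holds for some $S'$. Then $\sigma>0$, so $x>1$. When $\Psi_Z\ge2\nu$, seeding $Z$ adds weight at least $2x\nu=2\sigma$. By (10) and Lemma 8, adding $Z$ to $S'$ raises $f$ by at least $\alpha^3\varepsilon/6\ge\alpha^4\varepsilon$. This is a contradiction.

So the second alternative always holds. Each of the $m$ executions of Step 2(c) in the first half then gains at least $\alpha\varepsilon/(12K)$. Their total exceeds $\varepsilon$, which is again a contradiction.

It follows that $f(S)\ge P-2n^{-10}$ after $O(\ell\alpha^{-4})$ blocks.

**Finishing.** If the algorithm has not stopped by then, we have $f(S)<P+2n^{-20}$, and so $f(S)(1-f(S))\ge1/(4n)$. Explore from $o$, and let $F$ indicate success. Since $0\le\Delta_sF\le1$, Fact 2 gives
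$$f(S)(1-f(S))=\mathbb E\int(\Delta_sF)^2ds\le\mathbb E\int\nabla_sF\,ds .$$
If $\nabla_sF=1$, then seeding $z_s$ turns failure into success. By (1), the right side is at most
$$3n\sum_v\big(f(S\cup\{v\})-f(S)\big)+e^{-\Omega(n)}.$$
So some node raises $f$ by at least $n^{-4}$. The next round takes $f$ above $P+2n^{-20}$, and the algorithm stops.

The total number of rounds is $O(K\ell+m\ell\alpha^{-4})=e^{O(a)}K$, which is less than $n^2$. Each round adds $O(\ell)$ nodes. ∎

**Corollary 1.** On undirected networks, SM-PCG admits the following guarantees in randomized polynomial time.

(a) Every instance has a computable solution with $n^{o(1)}(\mathrm{OPT}+n^{1/3})$ seeds.

(b) If $\eta=|U|$, the approximation ratio is $n^{o(1)}$, with no additive error.

(c) If $\kappa=n^{o(1)}$, the approximation ratio is $n^{o(1)}$ for every $\eta$, with no additive error.

Part (b) concerns the full-coverage problem, which the appendix of [19] treats on one-way bipartite graphs. By Proposition 2, the bounds that Theorem 2 gives for (a) and (b) are both impossible on directed networks under the stated hypothesis.

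## 6 Future Work

One question is whether the factor $e^{O(\log^{5/6}n)}$ can be made polylogarithmic. Our proof loses a polylogarithmic factor each time it reconnects a cluster, and it may reconnect $O(\log^{2/3}n)$ of them.

Another is whether the term $\kappa$ is necessary. It enters only through Lemma 6. Heuristically, in a critical random graph a few seeds can be complements because each has a small chance of meeting a large cluster, so removing $\kappa$ seems to require a different selection rule.

Finally, we made no attempt to optimize the running time. Implementing Step 2(b) with reverse-reachable sampling [6] would be a first step toward an experimental evaluation.
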